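\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Price of Incremental Passivity in No-Regret Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental passivity is the strongest notion in the passivity-based classification of learning dynamics by Abdelraouf, Piliouras, and Shamma. We ask how much regret it costs. We consider all causal, incrementally passive learners, including nonlinear and time-varying ones with unlimited memory. If the strategy moves at speed at most $L$, the least possible regret is exactly $\Gamma/(2L)$, where $\Gamma$ is the value of a semidefinite program determined by the strategy and payoff sets. Projection dynamics in a constant metric attains this value. For an even number $n$ of actions the value is $(n-1)/(2L)$, whereas replicator dynamics achieves $(\log n)/L$. If the speed is unrestricted but payoffs are observed with delay $\tau$, the least regret up to time $T$ has order $\min\{T,\sqrt{n\tau T}\}$, against $\sqrt{\tau T\log n}$ for replicator dynamics. For general strategy and payoff sets it is asymptotically $\sqrt{\Gamma\tau T}$, up to absolute constants. We also determine the best asymptotic rate at which the time average of an incrementally passive learner approaches equilibrium in contractive games.
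\end{abstract}

\section{INTRODUCTION}

A learning dynamic model maps a payoff signal to a strategy signal, and passivity of this map certifies good behavior. Both $\delta$-passivity \cite{fox} and equilibrium-independent passivity (EI-passivity) \cite{gao} yield stability in contractive games. Passivity relative to every fixed strategy yields finite regret \cite{cheung}. Abdelraouf, Piliouras, and Shamma \cite{aps} arranged these properties into a classification in which incremental passivity implies both $\delta$-passivity and EI-passivity. They also showed that finite regret can be lost when payoffs arrive late. Later work studies the rewards and stability of higher-order replicator dynamics \cite{dominance,limits}.

The classification suggests designing learners to be incrementally passive, since one property then supplies the others. Direct projection (DP) dynamics is such a learner, and it has finite regret. This paper asks what the requirement costs: \emph{how small can the regret of an incrementally passive learner be?} In continuous time, regret can be made arbitrarily small by raising the gain, so the question needs a constraint. We treat two: a limit on the speed of the strategy, and a delay in the payoffs.

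The closest lower bounds that we know concern specified update rules. The gap between additive and multiplicative updates is classical \cite{kivinen}. Levy and Duchi \cite[Theorem~4]{levy} proved that gradient methods with any fixed preconditioner have regret $\Omega(\min\{T,\sqrt{nT}\})$ on the $\ell_1$ ball, with similar bounds for $\ell_r$ balls, $1\le r\le2$. In control theory, incremental passivity is known to be hard to preserve when dynamics and nonlinearities are combined \cite{kulkarni,forni}. These results leave room for a higher-order or nonlinear design that is incrementally passive and as efficient as replicator dynamics. We show that no such design exists. Our bounds use only the input-output inequality and assume no update rule or state-space realization.

The results are the following.
\begin{itemize}
\item Under a speed limit, DP dynamics in a constant metric (Section~\ref{sec:dp}) is exactly minimax optimal among incrementally passive learners. This holds for every compact convex strategy set and every payoff norm, and the lower bound needs only constant payoffs (Section~\ref{sec:speed}).
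\item Under a delay $\tau$, with no speed limit, the optimal regret on $n$ actions is $\Theta(\min\{T,\sqrt{n\tau T}\})$ at every horizon. In every geometry, DP dynamics is asymptotically optimal up to an absolute constant (Section~\ref{sec:delay}).
\item The optimal asymptotic rate for time-averaged play in contractive games is found, including its constant (Section~\ref{sec:games}).
\end{itemize}

\section{NOTATION}

The probability simplex in $\R^n$ is $\Delta_n$, its vertices are $e_i$, and $\mathbf 1$ is the all-ones vector. We fix a norm $\|\cdot\|$ on $\R^n$, with unit ball $P$ and dual norm $\|y\|_*=\max_{q\in P}q^\top y$. We also fix a compact convex set $X\subset\R^n$ with at least two points, and put $b(a)=\max_{x\in X}a^\top x$. The \emph{standard setting} is $X=\Delta_n$ and $P=[-1,1]^n$, with $n\ge2$.

For signals, $\langle f,g\rangle_T=\int_0^Tf(t)^\top g(t)\,dt$, and $1_I$ is the indicator of $I$. The semidefinite order is $\succeq$, and $M^+$ is the pseudoinverse of $M$.

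\section{Background}

\subsection{Online Learning and Regret}

Let $\U$ be the set of piecewise continuous payoff signals $p:\R_+\to P$.

\begin{definition}[Learner]
A \emph{learner} $H$ assigns to each $p\in\U$ a measurable strategy signal $Hp:\R_+\to X$. It is causal: if $p=p'$ on $[0,t)$, then $Hp=Hp'$ on $[0,t)$. It has \emph{speed at most $L$} if all its outputs start at the same point and are $L$-Lipschitz in $\|\cdot\|_*$.
\end{definition}

Under a delay $\tau\ge0$, the learner observes $p(t)$ while the payoff in force is $p(t+\tau)$. Its worst-case regret is
\[
R_T^\tau(H)=\sup_{p\in\U,\ \bar x\in X}\int_0^Tp(t+\tau)^\top\bigl(\bar x-Hp(t)\bigr)\,dt .
\]
This is a pure delay, whereas \cite{aps} models latency by a first-order filter. The learner has \emph{finite regret} if $R(H):=\sup_TR_T^0(H)$ is finite. We write $R_T^{\rm c}(H)$ for the supremum above taken over constant payoffs only, so $R_T^{\rm c}(H)\le R(H)$.

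Our benchmark in the standard setting is replicator dynamics (RD),
\[
\dot x_i=\eta x_i(p_i-x^\top p),\qquad x(0)=\mathbf 1/n .
\]
Its speed is at most $\eta$, by the Cauchy--Schwarz inequality. Integrating $\dot x_i/x_i$ gives the familiar bounds (cf.\ \cite{kwon,weinberger})
\begin{equation}\label{eq:rd}
R({\rm RD})\le\frac{\log n}{\eta},\qquad R_T^\tau({\rm RD})\le\frac{\log n}{\eta}+2\tau+\eta\tau T .
\end{equation}

\subsection{Passivity}

As in \cite{aps}, a learner is \emph{incrementally passive} if
\begin{equation}\label{eq:ip}
\langle p-p',Hp-Hp'\rangle_T\ge0\qquad\text{for all }p,p'\in\U,\ T\ge0 .
\end{equation}
A state-space model whose incremental storage function vanishes on the diagonal satisfies \eqref{eq:ip} from each initial state. The class is closed under convex combinations and under well-posed negative feedback through passive linear systems. In particular, it contains the strategic higher-order DP dynamics of \cite{aps}.

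\subsection{Population Games}

A game is a continuous map $F:X\to P$. It is \emph{contractive} if $(x-z)^\top(F(x)-F(z))\le0$ for all $x,z\in X$ \cite{hofbauer}. For such a game, Minty's lemma says that the nonnegative function
\[
{\rm gap}_F(x)=\max_{z\in X}F(z)^\top(z-x)
\]
vanishes exactly at the Nash equilibria.

\section{Projection Dynamics in a Constant Metric}\label{sec:dp}

This section defines the constant $\Gamma$ and gives the upper bounds.

\begin{definition}
A pair $(M,c)$, with $M$ symmetric and $c\in\R^n$, is \emph{admissible} if $M\succeq(x-c)(x-c)^\top$ for all $x\in X$. Set
\[
\Gamma=\min_{(M,c)\ {\rm admissible}}\ \max_{q\in P}\ q^\top Mq .
\]
\end{definition}

An admissible pair describes an ellipsoid containing $X$. The admissible pairs form a closed convex set on which the objective has bounded sublevel sets. Hence the minimum is attained, and $\Gamma>0$.

\begin{example}\label{ex:gamma}
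In the standard setting, convexity and permutation symmetry allow us to take $c$ parallel to $\mathbf 1$ and $M=\alpha(I-\mathbf 1\mathbf 1^\top/n)+\beta\mathbf 1\mathbf 1^\top$ with $\beta\ge0$. Testing admissibility on the vector $e_1-\mathbf 1/n$ gives $\alpha\ge1-1/n$. The choice $\alpha=1-1/n$, $\beta=0$, $c=\mathbf 1/n$ is admissible. Maximizing over sign vectors $q$ gives
\[
\Gamma=n-1\quad(n\text{ even}),\qquad \Gamma=(n-1)(1-n^{-2})\quad(n\text{ odd}).
\]
\end{example}

Fix an optimal pair $(M,c)$. Give the range of $M$ the inner product $y^\top M^+y'$, with norm $|\cdot|_M$. This space contains $X-c$, and
\[
|x-c|_M\le1\quad(x\in X),\qquad \|y\|_*\le\sqrt\Gamma\,|y|_M,\qquad |Mq|_M\le\sqrt\Gamma\quad(q\in P).
\]
Let $x_0$ be the point of $X$ nearest to $c$ in this norm. Then $|x-x_0|_M\le1$ for all $x\in X$. DP dynamics \cite{lahkar} in this metric is
\begin{equation}\label{eq:dp}
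\dot x\in\eta Mp-N_X(x),\qquad x(0)=x_0,
\end{equation}
where $N_X(x)$ is the normal cone for the same inner product. The inclusion has a unique Lipschitz solution. For almost every $t$, its velocity is the projection of $\eta Mp$ onto the tangent cone \cite{brezis}. The next result is the usual monotonicity argument; cf.\ \cite{brezis} and \cite[Theorem~2]{aps}.

\begin{proposition}\label{prop:dp}
The learner \eqref{eq:dp} is incrementally passive and has speed at most $\eta\Gamma$. It satisfies $R\le1/(2\eta)$ and $R_T^\tau\le2/\eta+\eta\Gamma\tau T$.
\end{proposition}

\begin{proof}
For any two solutions of the inclusion, monotonicity of the normal cone gives
\[
\frac{d}{dt}\,\frac{|x-x'|_M^2}{2\eta}\le(p-p')^\top(x-x').
\]
This proves \eqref{eq:ip}. Take $p'=0$ and $x'\equiv\bar x$. The undelayed regret is then at most $1/(2\eta)$ on $[0,T]$, and at most $2/\eta$ on $[\tau,T+\tau]$. Also $\|\dot x\|_*\le\sqrt\Gamma\,|\eta Mp|_M\le\eta\Gamma$. Thus playing $x(t)$ in place of $x(t+\tau)$ costs at most $\eta\Gamma\tau$ per unit time.
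\end{proof}

To prove lower bounds, we will extract an admissible pair from an arbitrary learner by means of the following test.

\begin{lemma}\label{lem:test}
Let $M\succeq0$ and $r>0$. If $b(a)-a^\top c\le r+\frac12a^\top Ma$ for all $a\in\R^n$, then $(2rM,c)$ is admissible.
\end{lemma}

\begin{proof}
Replace $a$ by $sa$, divide by $s$, and take the infimum over $s>0$. This gives $a^\top(x-c)\le(2r\,a^\top Ma)^{1/2}$ for all $x\in X$. The same bound holds for $-a$.
\end{proof}

\section{Incremental Passivity and Finite Regret}\label{sec:speed}

All our lower bounds rest on one inequality. It says that an incrementally passive learner can respond strongly to a lasting change of payoffs only if it responds promptly to brief changes.

\begin{lemma}[Staircase inequality]\label{lem:stair}
Let $H$ be incrementally passive, $0\le t_0<\dots<t_m$, $I_j=[t_j,t_{j+1})$, and $0<u<\bar u$. Suppose that $p$ and $p+\bar ud$ belong to $\U$ and that $d=0$ on $[0,t_0)$. Define
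\[
\frac1{u_j}=\frac1u-\frac jm\Bigl(\frac1u-\frac1{\bar u}\Bigr),\qquad
A_j(v)=\frac1v\int_{I_j}d^\top\bigl(H(p+vd1_{I_j})-Hp\bigr)\,dt .
\]
Then $A_j(v)\ge0$ for $0<v\le\bar u$, and
\begin{equation}\label{eq:stair}
\langle d,H(p+ud)-Hp\rangle_{t_m}\le\frac{mu}{1-u/\bar u}\sum_{j=0}^{m-1}A_j(u_j).
\end{equation}
\end{lemma}

\begin{proof}
Nonnegativity follows from \eqref{eq:ip}. Note that $u=u_0<\dots<u_m=\bar u$. Let
\[
x^j=H\bigl(p+u_jd1_{[t_j,\infty)}\bigr),
\]
so that successive perturbations start later and are larger. Then $x^0=H(p+ud)$, and $x^m=Hp$ on $[0,t_m)$. By causality, $x^j=x^{j+1}$ before $t_j$, and $\int_{I_j}d^\top(x^j-x^{j+1})\,dt=u_jA_j(u_j)$. Put
\[
D_j=\int_{t_{j+1}}^{t_m}d^\top(x^j-x^{j+1})\,dt .
\]
The inputs of $x^j$ and $x^{j+1}$ differ by $u_jd$ on $I_j$, and by $-(u_{j+1}-u_j)d$ afterwards. Thus \eqref{eq:ip} gives $(u_{j+1}-u_j)D_j\le u_j^2A_j(u_j)$. Consequently,
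\[
\langle d,x^j-x^{j+1}\rangle_{t_m}=u_jA_j(u_j)+D_j\le\frac{u_ju_{j+1}}{u_{j+1}-u_j}A_j(u_j)=\frac{mu}{1-u/\bar u}A_j(u_j).
\]
Summing over $j$ proves \eqref{eq:stair}.
\end{proof}

The next lemma shows that a speed limit also bounds the sensitivity to payoffs. Its proof is an available-storage argument in the sense of Willems \cite{willems}.

\begin{lemma}\label{lem:lip}
Let $H$ be incrementally passive with speed at most $L>0$, and let $y=Hp-Hp'$. Then
\begin{equation}\label{eq:lip}
\|y(t)\|_*^2\le2L\,\langle p-p',y\rangle_t\qquad\text{and}\qquad\|y(t)\|_*\le L\int_0^t\|p-p'\|\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Choose $q\in P$ with $q^\top y(t)=\|y(t)\|_*=:D$. On $[t,\infty)$, change $p$ to $-q$ and $p'$ to $q$. This leaves $y$ unchanged on $[0,t]$. Afterwards the speed limit gives $q^\top y(t+s)\ge D-2Ls$. Applying \eqref{eq:ip} at time $t+D/(2L)$, we obtain
\[
0\le\langle p-p',y\rangle_t-2\int_0^{D/(2L)}(D-2Ls)\,ds=\langle p-p',y\rangle_t-\frac{D^2}{2L}.
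\]
This is the first bound. For $\varepsilon>0$, it implies that $(\varepsilon+2L\langle p-p',y\rangle_t)^{1/2}$ has derivative at most $L\|p(t)-p'(t)\|$ almost everywhere. Integrating and letting $\varepsilon\to0$ gives the second bound.
\end{proof}

\begin{theorem}[Exact price under a speed limit]\label{thm:speed}
Let $L>0$. For every family $(H_T)$ of incrementally passive learners with speed at most $L$,
\begin{equation}\label{eq:main}
\liminf_{T\to\infty}R_T^{\rm c}(H_T)\ge\frac{\Gamma}{2L}.
\end{equation}
Consequently, the minimum of $R(H)$ over all such learners equals $\Gamma/(2L)$. It is attained by \eqref{eq:dp} with $\eta=L/\Gamma$.
\end{theorem}

\begin{proof}
Suppose that $R_T^{\rm c}(H_T)\le r$ along a sequence $T\to\infty$, where $r>0$. We show that $\Gamma\le2rL$. The remaining claims then follow from Proposition~\ref{prop:dp}. Write $H=H_T$.

\emph{Construction of a metric.} Let $m=\lceil T^3\rceil$, $h=T/m$, and $t_j=jh$. Fix a smooth even probability density $\rho$ supported in $P/2$. Let $p=\xi_j$ on $I_j$, where $\xi_0,\dots,\xi_{m-1}$ are independent with density $\rho$, and let $p=0$ from time $T$ on. By Lemma~\ref{lem:lip}, outputs depend continuously on the step values, so the expectations below exist.

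For $\xi\in P$, let $x$ be the output when $\xi_j$ is replaced by $\xi$, and put
\[
\phi_j(\xi)=\frac2{h^2}\,\E\int_{I_j}\bigl(x(t)-x(t_j)\bigr)\,dt,\qquad
\Phi_j(w)=\int_P\phi_j(\xi)\rho(\xi-w)\,d\xi .
\]
The speed limit gives $\|\phi_j\|_*\le L$. Hence $\Phi_j$ is smooth, and its second derivatives are bounded uniformly in $j$, $T$, and $H$. Let $M_j$ be the symmetric part of the Jacobian of $\Phi_j$ at $0$. For a fixed constant direction $d\equiv a$ and small $v>0$,
\begin{equation}\label{eq:lin}
\E A_j(v)=\frac{h^2}{2v}\,a^\top\bigl(\Phi_j(va)-\Phi_j(0)\bigr)=\frac{h^2}2\bigl(a^\top M_ja+O(v)\bigr),
\end{equation}
with the same uniformity. If $a\in P$, Lemmas~\ref{lem:stair} and~\ref{lem:lip} give $0\le A_j(v)\le Lh^2/2$. Therefore $0\le a^\top M_ja\le L$ for all $a\in P$. Along a subsequence,
\[
\frac1m\sum_jM_j\to M,\qquad \frac1T\,\E\int_0^THp\,dt\to c,
\]
where $M\succeq0$ and $\max_{q\in P}q^\top Mq\le L$.

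\emph{Response to a small drift.} Fix any $a\in\R^n$. For large $T$, Lemma~\ref{lem:stair} applies to each realization of $p$, with $d\equiv a$, $u=1/T$, and $\bar u=T^{-1/2}$. Take expectations, and use \eqref{eq:lin} and $mh=T$. This gives
\begin{equation}\label{eq:drift}
\frac1T\,\E\langle a,H(p+a/T)\rangle_T\le a^\top c+\tfrac12a^\top Ma+o(1).
\end{equation}

\emph{Removal of the noise.} Let $y=H(p+a/T)-H(a/T)$. The vector $\xi_j$ has mean zero and is independent of $y(t_j)$. Moreover, $\|y(s)-y(t_j)\|_*\le2Lh$ on $I_j$. Hence $\E\langle p,y\rangle_t\le LhT\le L/T$ for $t\le T$. The first bound in \eqref{eq:lip} yields $\E\|y(t)\|_*^2\le2L^2/T$.

We may therefore replace $H(p+a/T)$ by $H(a/T)$ in \eqref{eq:drift}. The regret bound for the constant payoff $a/T$ says that $T^{-1}\langle a,H(a/T)\rangle_T\ge b(a)-r$. In the limit,
\[
b(a)-a^\top c\le r+\tfrac12a^\top Ma .
\]
The pair $(M,c)$ does not depend on $a$. By Lemma~\ref{lem:test}, $(2rM,c)$ is admissible, and so $\Gamma\le2rL$.
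\end{proof}

By Example~\ref{ex:gamma} and \eqref{eq:rd}, for every $n\ge4$ replicator dynamics has strictly smaller worst-case regret than every incrementally passive learner obeying the same speed limit. The ratio grows at least as fast as a constant times $n/\log n$.

\begin{remark}\label{rem:weaker}
Neither of the weaker notions in \cite{aps} implies \eqref{eq:main}. For EI-passivity, RD is a counterexample. For $\delta$-passivity, consider target projection dynamics $\dot x=\Pi_{\Delta_n}(x+p)-x$, where $\Pi_{\Delta_n}$ is the Euclidean projection. It is $\delta$-passive \cite{aps} and has speed at most $2$. The projection inequality gives $p^\top(\bar x-x)\le p^\top\dot x+\dot x^\top(\bar x-x)$. For constant $p$, integration gives $R_T^{\rm c}\le3$ for all $n$ and $T$.
\end{remark}

\section{Fragility under Delay}\label{sec:delay}

We now drop the speed limit, so the learner may jump and may depend discontinuously on its input. For $\tau>0$, define
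\[
V(T,\tau)=\inf\{R_T^\tau(H):H\text{ is an incrementally passive learner}\}.
\]
Proposition~\ref{prop:dp}, with the best $\eta$, gives
\begin{equation}\label{eq:upper}
V(T,\tau)\le\sqrt{8\Gamma\tau T}.
\end{equation}

Rescaling time gives $V(T,\tau)=\tau V(T/\tau,1)$, so we take $\tau=1$ in the proofs. We use inputs that equal $p_k$ on $[k,k+1)$, and put $y_k=\int_k^{k+1}Hp\,dt\in X$. The vector $y_k$ depends only on $p_0,\dots,p_k$. Write $R=R_T^1(H)$. For every integer $K\le T$ and every $\bar x\in X$,
\begin{align}
\sum_{k=0}^{K-1}(p_k-p_k')^\top(y_k-y_k')&\ge0,\label{eq:d1}\\
\sum_{k=0}^{K-1}p_{k+1}^\top(\bar x-y_k)&\le R.\label{eq:d2}
\end{align}
To obtain \eqref{eq:d2}, set $p_k=0$ for $k>K$. For step inputs and integer times $t_j$, the proof of Lemma~\ref{lem:stair} uses only causality and \eqref{eq:d1}.

\subsection{The Simplex at Every Horizon}

\begin{theorem}\label{thm:simplex}
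In the standard setting, for all $T\ge\tau>0$,
\[
\tfrac1{33}\min\{T,\sqrt{n\tau T}\}\le V(T,\tau)\le3\min\{T,\sqrt{n\tau T}\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:upper}, $\Gamma\le n$, and $R_T^\tau\le2T$.

For the lower bound, let $H$ be incrementally passive. Given $p_0$, some coordinate satisfies $y_{0,i}\le1/2$. Taking $K=1$, $p_1=2e_i-\mathbf 1$, and $\bar x=e_i$ in \eqref{eq:d2} shows that $R\ge1$. Thus $W:=\lceil16R\rceil\le17R$. If $W>T$, then $R>T/17$ and we are done. Assume $W\le T$.

\emph{Prompt responses are costly.} Let $\xi_{-1},\xi_0,\dots$ be independent and uniform on $\{-1,1\}^n$. Set
\[
p_k=\tfrac12(\xi_k-\xi_{k-1}),\qquad \ell_{k,i}=\E[\xi_{k,i}\,y_{k,i}].
\]
By \eqref{eq:d1}, $y_{k,i}$ is nondecreasing in $p_{k,i}$ when all other entries are fixed. Hence $\ell_{k,i}\ge0$. Since $\xi_{k+1}$ is independent of $y_k$, taking expectations in \eqref{eq:d2} gives
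\begin{equation}\label{eq:budget}
\sum_{k<\lfloor T\rfloor}\ \sum_{i=1}^n\ell_{k,i}\le2R .
\end{equation}

\emph{Prompt responses are necessary.} Fix an action $i$ and a window $I=\{s,\dots,s+W-1\}$ with $s\ge0$ and $s+W\le T$. Put $d_k=\frac12(1-\xi_{k,i})e_i$ for $k\ge s$, and $d_k=0$ for $k<s$. Then $p+d\in\U$. Let $\tilde y$ be the response to $p+d/2$.

Each coordinate of $p_k+d_k/2$ is increasing in the corresponding coordinate of $\xi_k$. Hence $\E[\xi_{k,l}\,\tilde y_{k,l}]\ge0$ for every $l$. Apply \eqref{eq:d2} to this input with $K=s+W$ and $\bar x=e_i$. Taking expectations and dropping nonnegative terms gives
\[
R\ge\sum_{k\in I}\Bigl(\tfrac12\E[\xi_{k,i}\,\tilde y_{k,i}]+\tfrac14(1-\E\tilde y_{k,i})\Bigr)\ge\frac W4-\frac12\,\E\sum_{k\in I}d_k^\top\tilde y_k .
\]
For the unperturbed input, $\E[d_k^\top y_k]\le\frac12\E y_{k,i}$.

Now use Lemma~\ref{lem:stair} on the $W$ unit intervals of the window, with $u=1/2$ and $\bar u=1$. The coefficient in \eqref{eq:stair} is $W$. Let $v\in[1/2,1]$. Adding $vd_k$ at step $k$ alone changes nothing if $\xi_{k,i}=1$. Otherwise, it raises $y_{k,i}$ by no more than changing $\xi_{k,i}$ from $-1$ to $1$ does. The term $A_j(v)$ belonging to step $k$ therefore has expectation at most $\ell_{k,i}/v\le2\ell_{k,i}$. It follows that
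\[
\frac W2-2R-\frac12\sum_{k\in I}\E y_{k,i}\le2W\sum_{k\in I}\ell_{k,i}.
\]
Sum over $i$. The left side becomes $n(W/2-2R)-W/2$, which is at least $nW/8$ because $W\ge16R$ and $n\ge2$. Thus $\sum_{k\in I}\sum_i\ell_{k,i}\ge n/16$.

There are $\lfloor T/W\rfloor\ge T/(34R)$ disjoint windows. By \eqref{eq:budget}, $R^2\ge nT/1088$, and $1088<33^2$.
\end{proof}

To guarantee average regret $\varepsilon<1/33$, an incrementally passive learner therefore needs time of order $n\tau/\varepsilon^2$. By \eqref{eq:rd}, time of order $\tau(\log n)/\varepsilon^2$ suffices for RD.

\subsection{General Strategy and Payoff Sets}

A general payoff set need not contain large noise that excites all directions at once. We excite one direction at a time and combine the responses over blocks.

\begin{theorem}\label{thm:general}
For every $X$, $P$, and $\tau>0$,
\[
\frac1{\sqrt{72}}\le\liminf_{T\to\infty}\frac{V(T,\tau)}{\sqrt{\Gamma\tau T}}\le\limsup_{T\to\infty}\frac{V(T,\tau)}{\sqrt{\Gamma\tau T}}\le\sqrt8 .
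\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:upper}. Take any $r>\liminf_TV(T,1)/\sqrt T$ and any $\varepsilon\in(0,1)$. We show that $(1-\varepsilon)\Gamma\le72r^2$.

\emph{Choice of directions.} The set $\mathcal S={\rm conv}\{qq^\top:q\in P\}$ is compact. The minimax theorem \cite{sion} gives $\Sigma^*\in\mathcal S$ such that $\tr(M\Sigma^*)\ge\Gamma$ for every admissible $(M,c)$. Mix $\Sigma^*$ with a positive definite element of $\mathcal S$ and approximate the weights by rationals. This gives $q^1,\dots,q^J\in P$ with $\Sigma:=J^{-1}\sum_iq^i(q^i)^\top\succ(1-\varepsilon)\Sigma^*$. Thus $\Sigma\succ0$, and
\begin{equation}\label{eq:dual}
\tr(M\Sigma)\ge(1-\varepsilon)\Gamma\qquad\text{for every admissible }(M,c).
\end{equation}
Put $B=J\lceil T^{1/8}\rceil$, $m=\lfloor T/B\rfloor$, and $N=mB$. Split $\{0,\dots,N-1\}$ into consecutive blocks $I_0,\dots,I_{m-1}$ of length $B$. Let $(q_k)$ be the $B$-periodic sequence that holds each $q^i$ in turn for $B/J$ steps. The matrix $Q=[q_0\ \cdots\ q_{B-1}]$ satisfies $QQ^\top=B\Sigma$.

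\emph{Smoothing.} Since $N/T\to1$, there are incrementally passive learners with $R<r\sqrt N$ along a sequence $T\to\infty$. By \eqref{eq:d1}, the map $y=(y_0,\dots,y_{N-1})$ on $P^N$ is monotone. A monotone map on an open subset of a Euclidean space is differentiable almost everywhere \cite{mignot}, so $y$ is Lebesgue measurable.

Replace $y(p)$ by $\E\,y((1-\gamma)p+\gamma\zeta)$, where the $\zeta_k$ are independent and have a smooth density supported in $P$. The new map is smooth and causal, takes values in $X^N$, and satisfies \eqref{eq:d1}. It satisfies \eqref{eq:d2} with $R+O(\gamma N)$ in place of $R$. Choosing $\gamma$ small, we may assume that $y$ is smooth and that \eqref{eq:d2} holds for $K=N$ with right side $r\sqrt N$.

\emph{Construction of a metric.} Let $(\alpha_k,\beta_k)$, $k\ge-1$, be independent pairs. Here $\alpha_k$ is uniform on $[-1,1]$, and $\beta_k\in\{-1,1\}$ satisfies $\E[\beta_k\mid\alpha_k]=\alpha_k$. Set
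\[
p_k=\tfrac12(\alpha_kq_k-\beta_{k-1}q_{k-1}),\qquad\omega_k=1-\alpha_k^2,\qquad f_k=q_k^\top y_k .
\]
For a smooth nondecreasing function $g$ of $\alpha_k$, integration by parts gives
\begin{equation}\label{eq:parts}
\E[\alpha_kg]=\tfrac12\E[\omega_kg']\ge0,\qquad
\bigl|\E[(\omega_k-\tfrac23)g]\bigr|=\tfrac13\bigl|\E[\alpha_k\omega_kg']\bigr|\le\tfrac23\E[\alpha_kg].
\end{equation}
For fixed $\beta$, the map $\alpha\mapsto f$ is monotone by \eqref{eq:d1}. Hence the symmetric part $S_j$ of the matrix
\[
\bigl[\omega_k\omega_l\,\partial f_k/\partial\alpha_l\bigr]_{k,l\in I_j}
\]
is positive semidefinite. Since $y_k$ does not depend on $\beta_k$ or $\alpha_{k+1}$, taking expectations in \eqref{eq:d2} gives $\frac12\sum_k\E[\alpha_kf_k]\le r\sqrt N$. Using $\omega_k^2\le\omega_k$ and \eqref{eq:parts}, we obtain
\begin{equation}\label{eq:trace}
\sum_j\E\tr S_j\le2\sum_k\E[\alpha_kf_k]\le4r\sqrt N .
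\end{equation}
Define
\[
M_N=\frac1{B\sqrt N}\,\Sigma^{-1}Q\Bigl(\sum_j\E S_j\Bigr)Q^\top\Sigma^{-1},\qquad
c_N=\frac1N\,\Sigma^{-1}\sum_kq_k\,\E f_k .
\]
The matrix $Q^\top\Sigma^{-1}Q/B$ is an orthogonal projection, so \eqref{eq:trace} implies $\tr(M_N\Sigma)\le4r$. The vectors $c_N$ are bounded. Along a subsequence, $(M_N,c_N)\to(M,c)$ with $M\succeq0$ and $\tr(M\Sigma)\le4r$.

\emph{Upper bound on the response to a drift.} Fix $a\in\R^n$. From here on, implied constants may depend on $a$, $r$, $X$, $P$, and the $q^i$, but not on $T$. Put
\[
\psi_k=q_k^\top\Sigma^{-1}a,\qquad d_k=\tfrac12\omega_k\psi_kq_k,\qquad u=N^{-1/2},\qquad\bar u=N^{-1/4}.
\]
On each block, the $\psi_k$ form the vector $\psi=Q^\top\Sigma^{-1}a$. Note that $B\bar u\to0$.

For $0\le s\le\bar u$, adding $sd_k$ to $p_k$ replaces $\alpha_k$ by $\alpha_k^s=\alpha_k+s\psi_k\omega_k$. For large $T$, this is an increasing diffeomorphism of $[-1,1]$ with derivative $1+O(s)$, and
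\[
1\pm\alpha_k^s=(1\pm\alpha_k)\bigl(1\pm s\psi_k(1\mp\alpha_k)\bigr).
\]
It follows that $1-(\alpha_k^s)^2=\omega_k(1+O(s))$. The pair $(\alpha_k,\beta_k)$ has density $(1+\alpha_k\beta_k)/4$, so the replacement also changes its law by a factor $1+O(s)$.

Let $\alpha^s$ denote $\alpha$ with this replacement made on the block $I_j$ only. The law of $(\alpha^s,\beta)$ has density $1+O(Bs)$ with respect to that of $(\alpha,\beta)$. By the fundamental theorem of calculus,
\[
A_j(v)=\frac1{2v}\int_0^v(\psi^s)^\top S_j(\alpha^s,\beta)\,\psi^s\,ds,\qquad
\psi_k^s=\frac{\psi_k\omega_k}{1-(\alpha_k^s)^2}=\psi_k+O(s).
\]
We have $0\preceq S_j\preceq(\tr S_j)I$ and $\psi^\top\psi=O(B)$. Hence, for $v\le\bar u$,
\[
\E A_j(v)\le\tfrac12\psi^\top(\E S_j)\psi+O(B^2\bar u)\,\E\tr S_j .
\]
Let $\tilde y$ be the response to $p+ud$. Apply Lemma~\ref{lem:stair} to the $m$ blocks. Using \eqref{eq:trace} and $mu/N=1/(B\sqrt N)$, we get
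\begin{equation}\label{eq:up}
\frac1N\,\E\sum_kd_k^\top(\tilde y_k-y_k)\le\frac{\frac12a^\top M_Na+O(B\bar u)}{1-u/\bar u}=\tfrac12a^\top Ma+o(1).
\end{equation}

\emph{Lower bound on the same response.} The vectors $\bar d_k:=\E d_k=\frac13\psi_kq_k$ average to $a/3$ over each period. Put $\tilde f_k=q_k^\top\tilde y_k$, which is nondecreasing in $\alpha_k$. Choose $\bar x\in X$ with $a^\top\bar x=b(a)$. Since $d_{k+1}$ is independent of $\tilde y_k$, applying \eqref{eq:d2} to $p+ud$ gives
\[
\frac12\sum_k\E[\alpha_k\tilde f_k]+u\sum_k\bar d_{k+1}^\top(\bar x-\E\tilde y_k)\le r\sqrt N .
\]
The first term is nonnegative and the second is $O(\sqrt N)$. Therefore
\begin{equation}\label{eq:low}
\sum_k\E[\alpha_k\tilde f_k]=O(\sqrt N),\qquad
\frac1N\sum_k\bar d_{k+1}^\top\E\tilde y_k\ge\tfrac13b(a)-r .
\end{equation}
In the last sum, replacing $\bar d_{k+1}$ by $\bar d_k$ costs $o(1)$, because they differ for at most a fraction $J/B$ of the indices. Next, apply the second part of \eqref{eq:parts} to $\tilde f_k$ and $f_k$, conditionally on the earlier variables. With \eqref{eq:low} and \eqref{eq:trace}, this gives
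\begin{align*}
\frac1N\,\E\sum_kd_k^\top\tilde y_k&=\frac1N\sum_k\bar d_k^\top\E\tilde y_k+O(N^{-1/2})\ge\tfrac13b(a)-r-o(1),\\
\frac1N\,\E\sum_kd_k^\top y_k&=\frac1N\sum_k\bar d_k^\top\E y_k+O(N^{-1/2})=\tfrac13a^\top c+o(1).
\end{align*}
Comparison with \eqref{eq:up} yields $b(a)-a^\top c\le3r+\frac32a^\top Ma$ for every $a$. By Lemma~\ref{lem:test}, $(18rM,c)$ is admissible. Now \eqref{eq:dual} gives $(1-\varepsilon)\Gamma\le18r\tr(M\Sigma)\le72r^2$.
\end{proof}

\begin{example}
Let $X$ be the unit ball of $\|\cdot\|_*$. By symmetry we may take $c=0$. Then $\sqrt\Gamma$ is the least $\lambda$ for which some centered ellipsoid $\mathcal E$ satisfies $X\subset\mathcal E\subset\lambda X$. This is the Banach--Mazur distance from $(\R^n,\|\cdot\|_*)$ to Euclidean space. So incrementally passive learners achieve asymptotic regret $O(\sqrt{\tau T})$, with one constant for a whole family of norms, exactly when those norms are uniformly isomorphic to Euclidean ones. For the $\ell_r$ ball with $1<r<2$, the constant grows like $n^{1/r-1/2}$, although the regret of mirror descent there is independent of $n$ \cite[Theorem~3]{levy}.
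\end{example}

\section{Convergence in Contractive Games}\label{sec:games}

Connect a learner to a game, so that $x=H(F\circ x)$, and let $\hat x_T=T^{-1}\int_0^Tx\,dt$. Let $G_T(H)$ be the supremum of ${\rm gap}_F(\hat x_T)$ over all contractive games and all closed-loop trajectories.

\begin{corollary}
With the infimum taken over incrementally passive learners of speed at most $L$,
\[
\lim_{T\to\infty}T\,\inf_HG_T(H)=\frac{\Gamma}{2L}.
\]
In the standard setting, RD with $\eta=L$ satisfies $T\,G_T\le(\log n)/L$.
\end{corollary}

\begin{proof}
In a contractive game, $F(z)^\top(z-x)\le F(x)^\top(z-x)$. Constant games are contractive and give equality. Integrating, we obtain $R_T^{\rm c}(H)\le T\,G_T(H)\le R(H)$. Apply Theorem~\ref{thm:speed} and \eqref{eq:rd}.
\end{proof}

\section{CONCLUSIONS}

Among incrementally passive learners, extra states, nonlinearity, and time variation do not improve on the worst-case regret of projection dynamics in a constant metric. This holds exactly under a speed limit, and asymptotically up to a factor of $24$ under a delay. On the simplex, requiring incremental passivity changes the dependence of the learning time on the number of actions from logarithmic to linear.

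The corresponding question for $\delta$-passivity remains open. Remark~\ref{rem:weaker} shows that constant payoffs cannot force a cost growing with $n$, but the learner used there lacks finite regret \cite{aps}. We do not know whether a $\delta$-passive learner of unit speed can have finite regret that is polylogarithmic in $n$.

\end{document}
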